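\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\intercal}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\Bh}{\widehat B}
\newcommand{\nn}[1]{\lVert#1\rVert_2}
\newcommand{\nF}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\nv}[1]{\lVert#1\rVert_{(v)}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\lp}{\lessapprox}
\newcommand{\gp}{\gtrapprox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Estimation of Models with Shared Structure\\ at the Exact Degrees-of-Freedom Threshold}
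\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data sets often cover many related systems but contain too few observations to identify any one of them. Suppose that $N$ linear systems have parameters in an unknown $r$-dimensional subspace of $\R^d$, and that each supplies $T<d$ observations with Gaussian design. The model has $r(d-r)+Nr$ degrees of freedom. Rui, Horel and Dahleh asked whether this count gives the number of observations needed, and whether an algorithm can attain it. We show that, when $r\ll T\ll d$, a polynomial-time least squares method recovers the subspace and all parameters from noiseless data, with high probability, as soon as
\[
NT\ge r(d-r)+Nr .
\]
Not one additional observation is required, and below the count every estimator fails with probability one. The separations $r\ll T\ll d$ need only be polynomial in $r$, $\log d$ and a diversity parameter. The method is also stable under noise. At the threshold the Jacobian of the problem is square and nearly singular, so the proof controls the nonlinearity at every scale of its spectrum.
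\end{abstract}

\section{Introduction}
Patients, customers and devices each generate little data, but they come in large numbers and resemble one another. A basic model of this situation has $N$ systems, each observed $T$ times:
\begin{equation}\label{eq:model}
Y_i=X_i\beta_i+w_i,\qquad X_i\in\R^{T\times d},\quad i\in[N].
\end{equation}
If $T<d$, no parameter $\beta_i$ is determined by its own data. If all of them lie in a common subspace $\cB_0$ of dimension $r$, they may be determined jointly.

The subspace has $r(d-r)$ degrees of freedom, and each system adds $r$ more. Rui, Horel and Dahleh \cite{RHD} therefore suggested the condition
\begin{equation}\label{eq:count}
NT\ge r(d-r)+Nr,
\end{equation}
and left open both its justification and the design of a matching algorithm. They analyzed a spectral estimator, whose error stays positive even without noise. The guarantees for iterative methods that we know of exceed \eqref{eq:count} by at least an unspecified constant factor.

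In this paper we show that \eqref{eq:count}, exactly as written, is the threshold for recovery in polynomial time when $r\ll T\ll d$. For fixed $r$, adding a single system takes the best possible success probability from $0$ to $1-o(1)$.

At equality in \eqref{eq:count} we face a square system of bilinear equations, and the usual tools do not apply. No data can be set aside for sample splitting. There is no restricted isometry, and a spectral estimate is still at a constant angle from $\cB_0$. Our method solves a sequence of linearized ridge regressions, halving the regularization scale each time. Each round resolves about half of the directions left undetermined by the previous one. We measure the error in a norm that changes with the round, and show that in this norm the problem is equally close to linear in every round.

\subsection{Related Work}
\paragraph{Meta-learning.} Spectral estimators of $\cB_0$ are studied in \cite{TJJ,RHD}, and sharp statistical rates in \cite{NSXY,CCK}. Alternating and gradient methods are analyzed in \cite{TJNO,NV,DDF}. In \cite{NV} the noiseless problem is called low rank column-wise sensing. We compare guarantees in Section~\ref{sec:compare}.

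\paragraph{Low rank matrix recovery.} One generic measurement beyond the dimension of a model typically gives uniqueness \cite{GGU}, and stable recovery is possible near that count \cite{LLB}. These results do not give efficient algorithms. For dense Gaussian measurements, convex programming succeeds with a constant multiple of the dimension \cite{CP}. Several methods have been observed to work at or near the dimension \cite{XW,RG,ZN}. The minimal count is attained for specially structured row-and-column measurements \cite{WZ}. We know of no earlier polynomial-time guarantee at the exact count for \eqref{eq:model} with $r\ge2$.

\paragraph{Techniques.} Our iteration is a safeguarded form of Bakushinskii's iteratively regularized Gauss--Newton method \cite{Bak}. Gauss--Newton steps for low rank recovery appear in \cite{ZN}. Our bound on small singular values is an analogue of Szarek's \cite{Sz}, proved by the distance method of Rudelson and Vershynin \cite{RV}. We also use an expected determinant identity from \cite{MSS}, and an inequality for vectors in radial isotropic position that is familiar from \cite{Barthe}.

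\section{Preliminaries}
\subsection{General notations}
We write $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The Euclidean and spectral norms are $\nn\cdot$, the Frobenius norm is $\nF\cdot$, and $A^\dagger$ is the pseudoinverse. The smallest singular value of a tall matrix is $s_{\min}$. Running times count real arithmetic operations, with the SVD as a cubic-time primitive.

\subsection{Subspaces}
The orthogonal projection onto a subspace $\cF$ is $P_\cF$. The distance between subspaces of equal dimension is $\nn{\sin\Theta(\cF,\cB)}=\nn{P_\cF-P_\cB}$.

\subsection{Random variables}
We use Gaussian concentration, the Sudakov--Fernique inequality, the Davis--Kahan theorem, and the following standard facts \cite{Ver}.
\begin{itemize}
\item[(G1)] If $G$ has $k$ independent centered Gaussian rows with covariances $\preceq I$, and $A$ is fixed, then $\nn{GA}\le\nF A+(\sqrt k+t)\nn A$ with probability at least $1-e^{-t^2/2}$.
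\item[(G2)] The singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, are within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.
\item[(G3)] A Gaussian vector in $\R^k$ with covariance $\succeq I$ has norm at most $s\sqrt k$ with probability at most $(2s)^k$.
\end{itemize}
In (G1), the bound on the mean reduces to identity covariances by adding independent Gaussian rows and applying Jensen's inequality.

\section{Model}\label{sec:model}
The data follow \eqref{eq:model} with $\beta_i=B_0\phi_i$, where $B_0\in\R^{d\times r}$ is an orthonormal frame of $\cB_0$. The designs $X_i$ have independent standard normal entries and are independent of all loadings $\phi_i$ and noise vectors $w_i$. The noise is otherwise arbitrary, subject to
\[
\nn{w_i}\le\sigma\sqrt T\,\nn{\beta_i},\qquad i\in[N].
\]
Thus $\sigma$ is a noise-to-signal ratio, and $\sigma=0$ is the noiseless case.

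The loadings are i.i.d., nonzero and \emph{$\kappa$-diverse}. This means that for some invertible $\Lambda$ with condition number at most $\kappa$, the unit vectors $u_i=\Lambda\phi_i/\nn{\Lambda\phi_i}$ satisfy
\begin{equation}\label{eq:div}
\E\, u_iu_i^\T=\frac1rI_r,\qquad \E\ip{u_i}a^2\ip{u_i}b^2\ge\frac1{\kappa r^2}\quad\text{for all orthonormal }a,b .
\end{equation}
Rotationally invariant laws are $2$-diverse. A centered Gaussian law with covariance $\Sigma$ has $\kappa=\max\{2,\sqrt{\operatorname{cond}\Sigma}\}$. In fact every law with a density is $\kappa$-diverse for some finite $\kappa$: the matrix $\Lambda$ exists by Tyler's theorem \cite{Tyler}, and the second condition follows by compactness. No moment assumption on $\phi_i$ is needed.

\section{Annealed Least Squares Estimator}\label{sec:alg}
Let $p=d-r$ and $n=rp$, so that \eqref{eq:count} reads $N(T-r)\ge n$. We first \emph{trim} the data so that the count holds with equality. Keep the first $\lceil n/(T-r)\rceil$ systems. In this section and in Appendices~\ref{app:J} and~\ref{app:proof}, $N$ denotes their number. Put $h=n/N$, choose $h_i\in\{\lfloor h\rfloor,\lceil h\rceil\}$ with $\sum_ih_i=n$, and keep the first $r+h_i\le T$ observations of system $i$. Then \emph{rescale}: replace $X_i$ by $X_i/\sqrt h$, and set $y_i=Y_i/\nn{Y_i}$.

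\begin{algorithm}[H]
\caption{Annealed least squares}\label{alg}
\begin{algorithmic}[1]
\Require Trimmed and rescaled data $(X_i,y_i)$; rank $r$; parameter $M$.
\State $\gamma\gets M^{-1/4}$, \ $\lambda_0\gets\gamma^{1/16}$, \ $\epsilon\gets\lambda_0^{1/4}$
\State $A\gets\sqrt{r/N}\,[X_1^\T y_1\cdots X_N^\T y_N]$
\State $\Bh\gets$ top $r$ left singular vectors of $A$ \Comment{Anchor}
\For{$j\in[N]$} \Comment{Pilot estimates}
\State $(\hat f_i)_{i\ne j}\gets\sqrt N\times$ rows of the top $r$ right singular vectors of $A$ without column $j$
\State $F_j\gets\argmin_{F\in\R^{d\times r}}\frac1N\sum_{i\ne j}\nn{X_iF\hat f_i-y_i}^2+\gamma\nF F^2$
\State $\bar B_j\gets F_j(\Bh^\T F_j)^{-1}$, \ $\bar U_j\gets X_j\bar B_j$, \ $\bar\psi_j\gets\bar U_j^\dagger y_j$
\EndFor
\State $B\gets\bar B_1$, \ $\psi_i\gets\bar\psi_i$ for all $i$
\For{$t=0,1,2,\dots$} \Comment{Refinement}
\State For each $i$: $\hat U_i\gets X_iB$ if $\nF{X_iB-\bar U_i}\le\epsilon$, and $\hat U_i\gets\bar U_i$ otherwise
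\State For each $i$: $\hat\psi_i\gets\psi_i$ if $\nn{\psi_i-\bar\psi_i}\le\epsilon$, and $\hat\psi_i\gets\bar\psi_i$ otherwise
\State $(B,\psi)\gets$ solution of \eqref{eq:step} with $\lambda=\lambda_t:=2^{-t}\lambda_0$
\State \textbf{output} $\hat\cB_t=\im B$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Anchor}
The frame $\Bh$ is a normalized method of moments estimate, as in \cite{TJJ,RHD}. It is not accurate. We use it to fix a basis, through the constraint $\Bh^\T B=I_r$, and as the point toward which the ridge penalty shrinks. Its key property is that, without noise, it is independent of the part of the designs that makes the Jacobian nearly singular.

\subsection{Pilot estimates}
When $T\gg r$, the right singular vectors of $A$ estimate the loadings well, and one ridge regression then gives a rough subspace estimate. Leaving system $j$ out makes $\bar U_j$ and $\bar\psi_j$ accurate for every $j$, and not merely on average. We use these values to reset any system whose iterate strays.

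\subsection{Subspace and parameter recovery}
Each round linearizes the product $X_iB\psi_i$ at $(\hat U_i,\hat\psi_i)$ and solves
\begin{equation}\label{eq:step}
\min_{\Bh^\T B=I_r,\ \psi}\ \frac1N\sum_{i}\nn{X_iB\hat\psi_i+\hat U_i(\psi_i-\hat\psi_i)-y_i}^2+\lambda^2\nF B^2 .
\end{equation}
As in \cite{RHD}, the parameter of any system, retained or not, is then estimated from its original data by $B(X_iB)^\dagger Y_i$. The pilots cost $O((rd)^4)$ operations in total, and each round costs $O((rd)^3)$.

\section{Results}
\subsection{Sample complexity}
\begin{theorem}\label{thm}
There is a universal constant $C_*$ such that the following holds in the model of Section~\ref{sec:model}. Let $d\ge3$, $0<\delta<1$ and $M=(2r\kappa\delta^{-1}\log d)^{C_*}$. Suppose that $M\le T\le d/M$, that $\sigma\le1/M$, and that
\[
NT\ge r(d-r)+Nr .
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
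\[
\nn{\sin\Theta(\hat\cB_t,\cB_0)}\le M\min\big\{\sqrt{\lambda_t},\ \lambda_t\sqrt{rd}\big\}\qquad\text{for all $t$ with }\lambda_t\ge\sigma .
\]
\end{theorem}

For $\sigma=0$ the estimates converge geometrically to $\cB_0$, reaching accuracy $\varepsilon$ in $O(\log(d/\varepsilon))$ rounds on the same data. Every parameter estimate converges to $\beta_i$, because $X_iB_0$ is almost surely injective. For $\sigma>0$, stopping at the last $t$ with $\lambda_t\ge\sigma$ gives error at most $2M\min\{\sqrt\sigma,\sigma\sqrt{rd}\}$.

The converse is a standard dimension argument, proved in Appendix~\ref{app:count}. It needs no separation between $r$, $T$ and $d$.

\begin{proposition}\label{prop}
Let $\sigma=0$, $r<T\le d$ and $N\ge r$, and let the loadings have a density.
\begin{itemize}
\item[(a)] If $NT<r(d-r)+Nr$ and $B_0$ is uniformly random, every estimator recovers $\cB_0$ with probability zero.
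\item[(b)] If $NT>r(d-r)+Nr$, then almost surely $[\beta_1\cdots\beta_N]$ is the only matrix of rank at most $r$ that fits the data.
\end{itemize}
\end{proposition}

Theorem~\ref{thm} also covers equality, where part (b) gives no uniqueness. Taking $\delta=1/\log d$ gives a transition that is one system wide.

\begin{corollary}
Fix $r$ and a loading law with a density, and let $\sigma=0$. Let $d\to\infty$ with $(\log d)^{3C_*}\le T\le d/(\log d)^{3C_*}$, and put $N_*=\lceil r(d-r)/(T-r)\rceil$. With $N_*-1$ systems, every estimator recovers a uniformly random subspace with probability $0$. With $N_*$ systems, Algorithm~\ref{alg} converges to any given subspace with probability $1-o(1)$.
\end{corollary}

The proof of Theorem~\ref{thm} is in Appendices~\ref{app:J} and~\ref{app:proof}. Here is the idea. Eliminating the loadings leaves an $n\times n$ Jacobian $J$ whose $k$th smallest singular value is roughly $k/n$. Regularization at scale $\lambda$ leaves about $\lambda n$ weak directions unresolved, and so an error of size $\sqrt\lambda$. In the weak directions, this error changes the linear term by $\lambda^{3/2}$. The neglected bilinear term is much larger, of size $\lambda$. However, only a fraction $\sqrt\lambda$ of it falls in the weak directions, so the two effects have the same order at every scale. We show that their ratio is small when $T\gg r$, uniformly over all errors the algorithm can make. This uniformity is what allows the data to be reused.

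\subsection{Comparison with related work}\label{sec:compare}
For $T\le d$ and $\sigma=0$, the error bound of \cite{RHD} is of order $(d/T)^2\sqrt{d/N}$. The rates in \cite{NSXY} concern a constant noise level. Neither gives exact recovery from finite data. The iterative methods of \cite{TJNO,NV} use fresh samples in each round, and their guarantees ask for order $r^2d\log(1/\varepsilon)$ observations or more. A near-optimal first-order method is given in \cite{DDF}. In Theorem~\ref{thm} the total sample size carries no constant, logarithm, condition number or dependence on the accuracy.

The price is the condition $M\le T\le d/M$. The exponent $C_*$ is large, and we have not optimized it. The works above allow smaller $T$ and larger noise, and Theorem~\ref{thm} does not replace them in those regimes.

\section{Conclusion}
When $r\ll T\ll d$, counting degrees of freedom gives the exact amount of data needed to recover linear systems with a shared subspace, and a stable polynomial-time method attains the count. For every $r<T\le d$, one observation more than the count gives uniqueness. We do not know whether the count can be attained efficiently when $T$ is comparable to $r$, or when the regressors come from time series.

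\appendix
\section{The square Jacobian}\label{app:J}
We work under the hypotheses of Theorem~\ref{thm}, with the trimmed and rescaled data. Thus $X_i$ has $\mathcal N(0,1/h)$ entries, $Nh=n$, $h\ge T/3$ and $h,N\ge M/3$.

\paragraph{Conventions.} Let $L=C_0r\kappa\delta^{-1}\log d$, where $C_0$ is a large universal constant. We write $a\lp b$ if $a\le L^Cb$ for a universal $C$ \emph{that does not depend on $C_*$}. We choose $C_*$ last, so each fixed positive power of $M$ used below exceeds all hidden factors. ``With high probability'' (w.h.p.) means with failure probability $O(1/L)$. The phrase is used a bounded number of times, so the total failure probability is at most $\delta$.

For sequences $a=(a_i)_{i\in[N]}$ of vectors or matrices, put $\ip ab=\frac1N\sum_i\ip{a_i}{b_i}$ and $|a|=\ip aa^{1/2}$. The sequence $a_I$ agrees with $a$ on $I\subseteq[N]$ and is zero elsewhere. A star denotes an adjoint for these inner products.

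\paragraph{Decomposition of the designs.} Complete $B_0$ to an orthogonal matrix $[B_0\ B_\perp]$, and set $Z_i=X_iB_0$ and $W_i=X_iB_\perp$. Then
\[
y_i=Z_if_i+\xi_i,\qquad f_i=\sqrt h\,\phi_i/\nn{Y_i},\qquad \xi_i=w_i/\nn{Y_i}.
\]
By (G2), w.h.p.\ for all $i$,
\begin{equation}\label{eq:basic}
\nn{Z_i^\T Z_i-I}\le\gamma,\qquad \tfrac12\le\nn{f_i}\le2,\qquad\nn{\xi_i}\lesssim\sigma .
\end{equation}
Apply Chebyshev's inequality to the empirical second and fourth moment tensors of the $u_i$. By \eqref{eq:div}, w.h.p.\ for all orthonormal $a,b$,
\begin{equation}\label{eq:frame}
\Big\lVert\sum_i\frac{h_i}pu_iu_i^\T-I\Big\rVert_2\le\gamma,\qquad \frac1N\sum_i\ip{u_i}a^2\ip{u_i}b^2\ge\frac1{2\kappa r^2}.
\end{equation}
Unless stated otherwise, we condition on values of $(\phi_i,w_i,Z_i)_i$ that satisfy \eqref{eq:basic} and \eqref{eq:frame}. We also use $\nn{\frac1N\sum_iX_i^\T X_i}\lesssim1$, which holds w.h.p.\ by (G1).

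Choose an orthogonal matrix $[Q_i'\ Q_i'']$, depending only on $Z_i$, such that $Z_i=Q_i'G_i$ with $G_i\in\R^{r\times r}$. For a vector or matrix $a_i$ with $r+h_i$ rows, write $a_i'=Q_i'^{\T}a_i$ and $a_i''=Q_i''^{\T}a_i$. The blocks $W_i'\in\R^{r\times p}$ and $W_i''\in\R^{h_i\times p}$ have independent $\mathcal N(0,1/h)$ entries. Define
\[
(J\Delta)_i=W_i''\Delta f_i,\qquad\Delta\in\R^{p\times r}.
\]
In orthonormal coordinates, $J$ is an $n\times n$ matrix with independent rows $j_a=n^{-1/2}g_a\otimes f_{i(a)}$. Here $g_a\sim\mathcal N(0,I_p)$, and row $a$ belongs to system $i(a)$. W.h.p.\ $\nn J\lesssim1$.

The first lemma shows that \emph{all} approximate null vectors of $J$ and $J^*$ behave like typical ones.

\begin{lemma}\label{lem:null}
Fix $\tau\in[\gamma^{1/5},1/L]$. W.h.p., whenever $|J\Delta|\le\tau^{13}\nF\Delta$ and $\nF{J^*\ell}\le\tau^{13}|\ell|$,
\[
s_{\min}(\Delta)\ge\nF\Delta/L\qquad\text{and}\qquad\frac1N\sum_i\nn{(W_i''\Delta)^\T\ell_i}\lp\tau\nF\Delta|\ell| .
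\]
\end{lemma}

\begin{proof}
\emph{Normalization.} Scale $\Lambda$ to have singular values in $[1,\kappa]$. Then $f_i=\nu_i\Lambda^{-1}u_i$ with $\nu_i\in[1/2,2\kappa]$. Replace $\Delta$ by $\Delta\Lambda^{-1}$ and $\ell_i$ by $\nu_i\ell_i$, and rescale. This reduces the lemma to the following claim, in which all norms are ordinary Euclidean norms and $J$, $W_i$ are redefined for the rest of this proof.

Let $W_i\in\R^{h_i\times p}$ have independent $\mathcal N(0,1/p)$ entries. Put
\[
(J\Delta)_i=W_i\Delta u_i,\qquad\mathcal O(\Delta,\ell)=\sum_i\nn{\Delta^\T W_i^\T\ell_i},\qquad\alpha=\tau^4,\qquad\rho=\alpha^2 .
\]
The claim is that w.h.p.\ there is no \emph{bad pair}: unit $\Delta,\ell$ with $\nn{J\Delta},\nF{J^\T\ell}\le\alpha^3$, such that $s_{\min}(\Delta)<1/(4\sqrt r)$ or $\mathcal O(\Delta,\ell)>\tau$. Since $J$ is square, a unit $\ell$ with $\nF{J^\T\ell}\le\alpha^3$ exists whenever such a $\Delta$ does. So the claim also covers $\ell=0$ in the lemma.

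Let $\varphi$ be the density of $\mathcal N(0,\rho^2I_n/n)$, and define
\[
\mathcal Z=\int_{\mathcal S}\varphi(J\Delta)\,\varphi(J^\T\ell)\,d\Delta\,d\ell .
\]
The set $\mathcal S$ consists of the pairs with $\frac12\le\nF\Delta\le2$, $\nn\ell\le2$ and $\nn{J\Delta}\le3\rho$ for which $\nn\Delta\ge2s_{\min}(\Delta)$ or $\mathcal O(\Delta,\ell)\ge\tau/2$. We show that one bad pair makes $\mathcal Z$ much larger than its mean.

\emph{Step 1: a determinant bound.} Let $D=\det(J^\T J+\alpha^2I)$. The determinant is affine in each rank-one term of $J^\T J$. As in \cite[Thm.~4.1]{MSS}, it follows that
\[
\E D=\prod_i(1+\partial_{z_i})^{h_i}P(z)\Big|_{z=0},\qquad P(z)=\det\Big(\alpha^2I_r+\frac1p\sum_iz_iu_iu_i^\T\Big)^p .
\]
The coefficients of $P$ are nonnegative by the Cauchy--Binet formula. The value of $(1+\partial_z)^kz^m$ at $0$ is zero if $m>k$. Otherwise it is $k!/(k-m)!\le k!\,e^ss^{m-k}$, for any $s>0$. Take $s_i=\alpha h_i$. The AM--GM inequality gives $P(s)\le(\alpha^2+\alpha)^n$. By Stirling's formula,
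\[
\E D\le(\alpha^2+\alpha)^n\prod_i\frac{h_i!\,e^{\alpha h_i}}{(\alpha h_i)^{h_i}}\le e^{-n+3\alpha n}.
\]
Hence w.h.p.\ $D\le e^{-n+4\alpha n}$.

\emph{Step 2: a bad pair makes $\mathcal Z$ large.} Let $(\Delta_0,\ell_0)$ be bad, and let
\[
\mathcal E=\{z:\nn{Jz}^2+\alpha^2\nF z^2\le4\rho^2\}.
\]
The centered Gaussian law with covariance $\frac{\rho^2}n(J^\T J+\alpha^2I)^{-1}$ gives $\mathcal E$ mass at least $3/4$, and its density is at most $D^{1/2}\varphi(Jz)$. Pairing $z$ with $-z$ gives
\[
\int_{\Delta_0+\mathcal E}\varphi(J\Delta)\,d\Delta\ge e^{-n\alpha^2/2}\int_{\mathcal E}\varphi(Jz)\,dz\ge\tfrac34e^{-n\alpha^2/2}D^{-1/2}.
\]
The same holds around $\ell_0$, with $J^\T$ in place of $J$. Points of the two translated ellipsoids are within $2\alpha$ of $\Delta_0$ and $\ell_0$. Moreover, $\mathcal O$ is a seminorm in each argument, and w.h.p.\ $\mathcal O(\Delta,\ell)\le3\sqrt r\nF\Delta\nn\ell$ by (G1). So the product of the ellipsoids lies in $\mathcal S$, and
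\begin{equation}\label{eq:Zlow}
\mathcal Z\ge e^{n-6\alpha n}.
\end{equation}

\emph{Step 3: an inequality for the loadings.} If $\Sigma$ is symmetric with spectrum in $[\rho^2,\rho^{-2}]$, then
\begin{equation}\label{eq:jensen}
\sum_ih_i\log(u_i^\T\Sigma u_i)\ge p\log\det\Sigma-C\alpha n+2\tau^3n\,\mathbf 1\{\operatorname{cond}\Sigma\ge2\}.
\end{equation}
To see this, let $(\mu_k,a_k)$ be the eigenpairs of $\Sigma$, in decreasing order, and let $g(x)=x-1-\log x\ge0$. For a unit vector $u$,
\[
\log(u^\T\Sigma u)-u^\T(\log\Sigma)u=\sum_k\ip u{a_k}^2\,g\big(\mu_k/u^\T\Sigma u\big).
\]
If $\mu_1\ge2\mu_r$, the right side is at least $c\ip u{a_1}^2\ip u{a_r}^2$. Summing over $i$ and using \eqref{eq:frame} with $\gamma\le\tau^5$ proves \eqref{eq:jensen}.

\emph{Step 4: the mean of $\mathcal Z$.} Fix $\Delta$ of rank $r$ and $\ell$, with $\frac12\le\nF\Delta\le2$ and $\nn\ell\le2$. Let $\Pi=P_{\im\Delta}$ and $v_i=\Delta u_i/\nn{\Delta u_i}$. The three families
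\[
(W_iv_i)_i,\qquad \big(W_i(\Pi-v_iv_i^\T)\big)_i,\qquad\big(W_i(I-\Pi)\big)_i
\]
are independent. The first determines $J\Delta$. With $\Sigma=\rho^2I+r\Delta^\T\Delta$,
\[
\E\varphi(J\Delta)=(n/2\pi)^{n/2}\prod_i(u_i^\T\Sigma u_i)^{-h_i/2}.
\]
If $\nn\Delta\ge2s_{\min}(\Delta)$, then $\operatorname{cond}\Sigma\ge2$, and \eqref{eq:jensen} gains a factor $e^{-\tau^3n}$.

Otherwise $\sum_i\nn{\Delta^\T v_iv_i^\T W_i^\T\ell_i}\le2\nn{J\Delta}\nn\ell$. Membership in $\mathcal S$ then forces
\[
\sum_i\nn{\Delta^\T(\Pi-v_iv_i^\T)W_i^\T\ell_i}\ge\tau/4 .
\]
This sum depends only on the second family. It has mean at most $4\sqrt{N/p}=4\sqrt{r/h}$, and is a $4/\sqrt p$-Lipschitz function of standard Gaussians. The event therefore has probability at most $e^{-c\tau^2p}\le e^{-\tau^3n}$, and we gain the same factor.

Next, $J^\T\ell=\sum_iW_i^\T\ell_iu_i^\T$, and $\varphi(J^\T\ell)\le\varphi((I-\Pi)J^\T\ell)$, which depends only on the third family. With $\Omega=\rho^2I+r\sum_i\nn{\ell_i}^2u_iu_i^\T$,
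\[
\E\varphi\big((I-\Pi)J^\T\ell\big)=(n/2\pi)^{n/2}(\det\Omega)^{-p/2}\det(\Omega/\rho^2)^{r/2}.
\]
The last factor is at most $e^{\alpha n}$. Put $t_i=\rho^2+n\nn{\ell_i}^2/h_i$. By \eqref{eq:frame}, $\sum_i\frac{h_i}pt_iu_iu_i^\T\preceq(1+\gamma)\Omega$, so $\sum_i\frac{h_i}nt_i\,u_i^\T\Omega^{-1}u_i\le1+\gamma$. Concavity of the logarithm, followed by \eqref{eq:jensen} for $\Omega^{-1}$, gives $p\log\det\Omega\ge\sum_ih_i\log t_i-C\alpha n$. Altogether,
\[
\E\mathcal Z\le e^{C\alpha n-\tau^3n}\int_{\nF\Delta\le2}\Big(\frac n{2\pi}\Big)^{n/2}(\det\Sigma)^{-p/2}d\Delta\ \int_{\nn\ell\le2}\Big(\frac n{2\pi}\Big)^{n/2}\prod_it_i^{-h_i/2}d\ell .
\]

Each integral is at most $e^{n/2+2\alpha n}$. For the first, take a family of at most $(Cr/\alpha\rho^2)^{r^2}\le e^{\alpha n}$ matrices such that every $\Sigma$ above has a member $\tilde\Sigma$ with $\Sigma\preceq\tilde\Sigma\preceq(1+\alpha)\Sigma$. Then $\tr(\tilde\Sigma^{-1}\Delta^\T\Delta)\le1$. So the integrand is at most $e^{n/2+\alpha n}$ times the density at $\Delta$ of a matrix with i.i.d.\ $\mathcal N(0,\tilde\Sigma/n)$ rows. Now sum over the family. For the second integral, round each $t_i$ up to a power $\tilde t_i$ of $1+\alpha$, and use independent blocks $\mathcal N(0,\tilde t_iI/n)$. There are at most $(C\alpha^{-1}\log(n/\rho))^N\le e^{\alpha n}$ roundings.

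Thus $\E\mathcal Z\le e^{n+C\alpha n-\tau^3n}$. Since $\alpha=\tau^4$, Markov's inequality shows that \eqref{eq:Zlow} has probability at most $e^{-\tau^3n/2}$.
\end{proof}

Call a subspace $\cF\subseteq\R^{p\times r}$ \emph{regular} if $s_{\min}(\Delta)\ge\nF\Delta/L$ for all $\Delta\in\cF$. By Lemma~\ref{lem:null} with $\tau=1/L$, w.h.p.
\begin{equation}\label{eq:reg}
\text{every $\cF$ with $\nn{JP_\cF}\le L^{-13}$ is regular.}
\end{equation}
For a fixed regular $\cF$, the Gaussian vector $P_\cF j_a$ has covariance at least $(4L^2n)^{-1}I$ on $\cF$. The covariance of $j_a$ is always at most $4I/n$.

\begin{lemma}\label{lem:sv}
W.h.p.\ the singular values $s_1\le\dots\le s_n$ of $J$ satisfy $s_k\gp k/n$ for all $k$. In particular, $\sum_k1/s_k\lp n$.
\end{lemma}

\begin{proof}
Work in orthonormal coordinates. By (G2) and a union bound, w.h.p.\ $s_{\min}([g_a]_{a\in R})\ge\sqrt p/2$ for every set $R$ of at most $n/L^2$ rows. Then $\nF{J^\T z}\ge\nn z/(4\sqrt r)$ for $z$ supported on $R$. Since $\nn J\lesssim1$, every unit $z$ with $\nF{J^\T z}\le1/(16\sqrt r)$ has squared mass at least $c/r$ outside any such $R$.

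Let $\omega=L^{-15}$, and suppose that $s_k\le s:=\omega k/n$. Let $\Pi$ project onto the bottom $k$ left singular vectors. Then $\sum_{a\notin R}\Pi_{aa}\ge ck/r$ for every such $R$. So more than $n/L^2$ rows have $\Pi_{aa}\ge ck/(2rn)$.

Let $J_{-a}$ be $J$ without row $a$. Let $\cF_a$ be spanned by the bottom $k$ eigenvectors of $J_{-a}^\T J_{-a}$, whose eigenvalues are at most $s^2$. By the Schur complement formula,
\[
\Pi_{aa}\le2s^2\big[(JJ^\T+s^2I)^{-1}\big]_{aa}=\frac2{1+j_a^\T(J_{-a}^\T J_{-a}+s^2I)^{-1}j_a}\le\frac{4s^2}{\nn{P_{\cF_a}j_a}^2}.
\]
So more than $n/L^2$ rows satisfy $\nn{P_{\cF_a}j_a}^2\le Cr\omega^2k/n$. For these rows $\nn{JP_{\cF_a}}\le L^{-13}$, and $\cF_a$ is regular by \eqref{eq:reg}.

But $\cF_a$ is independent of $j_a$. By (G3), a given row has both properties with probability at most $(C\sqrt rL\omega)^k$. Markov's inequality and a union bound over $k$ give failure probability at most $L^2\sum_{k\ge1}(C\sqrt rL\omega)^k\le1/L$.
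\end{proof}

For $v\ge0$, define the norms in which we measure errors:
\[
\nv\Delta^2=\ip\Delta{(J^*J+v^2I)^{1/2}\Delta},\qquad\nv\ell^2=\ip\ell{(JJ^*+v^2I)^{1/2}\ell}.
\]
They increase with $v$. For $v>0$ their unit balls have Euclidean radius at most $v^{-1/2}$. By Lemma~\ref{lem:sv}, these balls have Gaussian width at most $(\sum_k1/s_k)^{1/2}\lp\sqrt n$. The next lemma shows that their elements cannot concentrate on a few systems.

\begin{lemma}\label{lem:spread}
W.h.p.\ the following holds for all $v>0$. Let $a=(W_i\Delta)_i$ with $\nv\Delta\le1$, or let $a=\ell$ with $\nv\ell\le1$. Then
\begin{equation}\label{eq:spread}
|a_I|\lp1+\sqrt{\#I/(vN)}\qquad\text{for all }I\subseteq[N].
\end{equation}
Moreover, for any sequence satisfying \eqref{eq:spread}, all but at most $vN$ entries have norm $\lp v^{-1/2}$.
\end{lemma}

\begin{proof}
We first show that, for all nonempty $I$ and $\theta=\#I/N$,
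\begin{equation}\label{eq:two}
|(W\Delta)_I|\lp\sqrt\theta\,\nF\Delta+\frac{|J\Delta|}{\sqrt\theta},\qquad|\ell_I|\lp\sqrt\theta\,|\ell|+\frac{\nF{J^*\ell}}{\sqrt\theta}.
\end{equation}
Write $J_I$ for the rows of $J$ that belong to systems in $I$.

For the first bound, let $R=(J_{I^c}^*J_{I^c}+\theta^2I)^{-1/2}$, which is independent of $(W_i)_{i\in I}$. By interlacing and Lemma~\ref{lem:sv},
\[
\nF R^2\le\frac{2\theta n}{\theta^2}+\sum_k\frac1{s_k^2+\theta^2}\lp\frac n\theta .
\]
Apply (G1) with $t=\sqrt{\theta n}$ to each of the $r$ columns of the map $z\mapsto(W\,Rz)_I$. This map then has norm $\lp\theta^{-1/2}$, which is the required bound. The failure probabilities $re^{-h\#I/2}$ sum to less than $1/L$ over all $I$.

The second bound is trivial if $\theta\ge L^{-30}$. Otherwise, fix a set $I'$ disjoint from $I$ with $\#I'=\lceil L\rceil\#I$, and put $k=\sum_{i\in I\cup I'}h_i$. Let $\cF$ be a $k$-dimensional subspace of the kernel of the other $n-k$ rows, chosen as a function of those rows. By (G1),
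\[
\nn{J_{I\cup I'}P_\cF}\le C\sqrt{k/n}
\]
except with probability $e^{-k}$. In that case \eqref{eq:reg} shows that $\cF$ is regular.

Given a regular $\cF$ and a fixed unit $z$ supported on $I$, (G3) gives $\nF{P_\cF J^*z}\ge\sqrt{k/n}/(12L)$ except with probability $3^{-k}$. These vectors $z$ have a $(c/L)$-net of size at most $(CL)^{2k/L}\le e^{k/2}$. So half of this lower bound holds for all of them, except with probability $e^{-k/2}$. Since $h\gg\log N$, we may take a union bound over all $(I,I')$.

Now $P_\cF J^*\ell=P_\cF J^*\ell_I+P_\cF J^*\ell_{I'}$, so $|\ell_I|\lp\nF{J^*\ell}/\sqrt\theta+|\ell_{I'}|$. Let $I'$ index the smallest entries of $\ell$ outside $I$. Then $|\ell_{I'}|^2\le4L\theta|\ell|^2$, which proves \eqref{eq:two}.

By enlarging $I$, \eqref{eq:two} holds for every $\theta\ge\#I/N$. It is trivial for $\theta\ge1$. Split $\Delta$ into $O(\log N)$ spectral components, with singular values in $[0,\#I/N]$ and in successive dyadic intervals. Apply \eqref{eq:two} to each, with $\theta$ equal to the upper end of its interval. Summing gives
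\[
|(W\Delta)_I|\lp\lVert\Delta\rVert_{(0)}+\sqrt{\#I/N}\,\nF\Delta,
\]
which implies \eqref{eq:spread}. The same argument applies to $\ell$.

Finally, let $K_1$ be the factor hidden in \eqref{eq:spread}. Taking $I$ to be the set of entries of norm greater than $2K_1v^{-1/2}$ gives $\#I\le vN$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}
Let $\Gamma=\Bh^\T B_0$. In the basis fixed by the anchor, the targets of the algorithm are $B_*=B_0\Gamma^{-1}$ and $\psi_i^*=\Gamma f_i$.

\begin{lemma}\label{lem:anchor}
The following hold w.h.p.
\begin{itemize}
\item[(a)] $\nn{\Gamma^{-1}}\lp1$. For each $j$ there is a matrix $O$ with $\nn O,\nn{O^{-1}}\lp1$ such that the vectors $\hat f_i$ of pilot $j$ satisfy $\frac1N\sum_{i\ne j}\nn{\hat f_i-Of_i}^2\lp\gamma^2$.
\item[(b)] For all $v\ge\sigma$ and all $\Delta,\ell$, we have $\nF{\Bh^\T B_\perp\Delta}\lp\nv\Delta$ and $|\ip{\xi''}\ell|\lp\sigma\nv\ell$.
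\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Phi=\sqrt{r/N}[f_1\cdots f_N]$. By \eqref{eq:basic} and \eqref{eq:frame}, its $r$ singular values are both $\lp1$ and $\gp1$, and $\nn{B_0^\T A-\Phi}\lp\gamma$. The matrix $B_\perp^\T A$ has independent $\mathcal N(0,1/p)$ entries, and $N/p=r/h$. By (G2),
\[
\nn{A^\T A-I-\Phi^\T\Phi}\lp\gamma .
\]
So $A$ has a gap $\gp1$ after its $r$th singular value. By the Davis--Kahan theorem, its top right singular vectors $V\in\R^{N\times r}$ satisfy $\nn{V^\T-O\Phi}\lp\gamma$, for some $O$ with $\nn O,\nn{O^{-1}}\lp1$. If $\Sigma$ holds the top $r$ singular values, then $\Gamma^\T=B_0^\T AV\Sigma^{-1}$, which gives $\nn{\Gamma^{-1}}\lp1$. Deleting a column preserves these estimates, since it changes $\Phi\Phi^\T$ by at most $4r/N$. After rescaling $O$, this gives the claim on $\hat f_i$.

(b) Let $A_0$ be obtained from $A$ by replacing $y_i$ with $Q_i'y_i'$. Let $P_0$ project onto its top $r$ left singular vectors. Both are independent of $W''$. The columns of $A-A_0$ are $\sqrt{r/N}B_\perp W_i''^{\T}\xi_i''$, so $\nn{A-A_0}\lesssim\sigma$ by (G1). Hence $\nn{\Bh\Bh^\T-P_0}\lp\sigma$.

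The law of $W''$ is invariant under multiplying all blocks on the right by a common rotation of $\R^p$. This operation preserves the $s_k$. Averaged over it, the squared Hilbert--Schmidt norm of $z\mapsto P_0B_\perp(J^*J)^{-1/4}z$ is at most $\frac rp\sum_k1/s_k\lp1$. By Markov's inequality, w.h.p.\ $\nF{P_0B_\perp\Delta}\lp\lVert\Delta\rVert_{(0)}$ for all $\Delta$. Since $\sigma\nF\Delta\le\nv\Delta$, the first bound follows.

The law is also invariant under independent left rotations of the blocks $W_i''$. Averaged over these, $\ip{\xi''}{(JJ^*)^{-1/2}\xi''}$ is at most $C\sigma^2n^{-1}\sum_k1/s_k\lp\sigma^2$. The inequalities of Markov and Cauchy--Schwarz give the second bound.
\end{proof}

\begin{lemma}\label{lem:pilot}
W.h.p., for every $j$,
\[
\nF{\bar B_j-B_*}+\nF{\bar U_j-X_jB_*}+\nn{\bar\psi_j-\psi_j^*}\lp\lambda_0 .
\]
\end{lemma}

\begin{proof}
The probability estimates in this proof condition only on the loadings and the noise. For $I\subseteq[N]$, define an operator on $\R^{d\times r}$ by
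\[
\mathcal A_I\Xi=\big(X_i\Xi\phi_i/\nn{\phi_i}\big)_{i\notin I}.
\]
Let $\mathcal K_I$ be spanned by the eigenvectors of $\mathcal A_I^*\mathcal A_I$ with eigenvalue at most $\gamma^{1/2}$. Let $\cF_I\subseteq\R^d$ be the span of all columns of its elements. Given its dimension, $\cF_I$ is uniformly distributed, by rotational invariance of the designs. By (G1), (G2) and a union bound over the $2^N$ sets, w.h.p.
\begin{equation}\label{eq:rot}
\nn{P_{\cF_I}B_0}^2\lesssim(r\dim\mathcal K_I+r+N)/d\qquad\text{for all }I.
\end{equation}
If $B_\perp\Delta\in\mathcal K_I$ and $J_I\Delta=0$, then $|J\Delta|\le2\gamma^{1/4}\nF\Delta$. So Lemma~\ref{lem:sv} gives $\dim\mathcal K_I\lp r^2+h\#I+\gamma^{1/4}n$.

Fix $j$, take $O$ from Lemma~\ref{lem:anchor}, and set $F_*=B_0O^{-1}$. At $F_*$, the squared residual in the pilot problem is $\lp\gamma^2$. By optimality, $\nF{F_j}^2-\nF{F_*}^2\lp\gamma$, and the squared residual at $F_j$ is $\lp\gamma$.

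Let $I$ consist of $j$ and all $i$ with $\nn{\hat f_i-Of_i}>\sqrt\gamma$. Then $\#I\lp\gamma N$. For $\Xi=(F_j-F_*)O$,
\[
X_i\Xi f_i=(X_iF_j\hat f_i-y_i)+X_iF_j(Of_i-\hat f_i)+\xi_i ,
\]
so $|\mathcal A_I\Xi|\lp\sqrt\gamma$. The component of $\Xi$ orthogonal to $\mathcal K_I$ therefore has norm $\lp\gamma^{1/4}$. Applying \eqref{eq:rot} to the other component gives $\nF{B_0^\T\Xi}\lp\gamma^{1/8}$. Hence
\[
\nF{F_j-F_*}^2=\nF{F_j}^2-\nF{F_*}^2-2\ip{F_*}{F_j-F_*}\lp\gamma^{1/8}=\lambda_0^2 .
\]
Since $F_*(\Bh^\T F_*)^{-1}=B_*$, we get $\nF{\bar B_j-B_*}\lp\lambda_0$.

The columns of $\bar B_j-B_*$ lie in $\im F_j+\cB_0$. This space has dimension at most $2r$ and is independent of $X_j$. By (G1), w.h.p.\ $X_j$ has norm at most $2$ on it, for every $j$. This bounds $\bar U_j-X_jB_*$. The bound on $\bar\psi_j$ follows from $y_j=X_jB_*\psi_j^*+\xi_j$ and \eqref{eq:basic}.
\end{proof}

\paragraph{Error coordinates.} For $(B,\psi)$ with $\Bh^\T B=I_r$, define
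\begin{gather*}
\Xi=(B-B_*)\Gamma,\qquad U_i=X_i\Xi,\qquad e_i=\Gamma^{-1}(\psi_i-\psi_i^*),\\
\Delta=B_\perp^\T\Xi,\qquad\zeta_i=U_i'f_i+G_ie_i .
\end{gather*}
The constraint gives $B_0^\T\Xi=-\Gamma^{-1}\Bh^\T B_\perp\Delta$. So $x=(\Delta,\zeta)$ is a system of affine coordinates with the target at the origin, and $U(x)$ and $e(x)$ are linear in $x$. We have $U_i''=W_i''\Delta$ and
\begin{equation}\label{eq:e}
e_i=-G_i^{-1}W_i'\Delta f_i+e_i^\circ,\qquad e_i^\circ=G_i^{-1}\zeta_i-B_0^\T\Xi f_i .
\end{equation}
The linear part of the residual, $(\mathcal Jx)_i=U_if_i+Z_ie_i$, has blocks $(\mathcal Jx)'=\zeta$ and $(\mathcal Jx)''=J\Delta$.

Extend the norms to $x$, and to sequences $\ell_i\in\R^{r+h_i}$, by
\[
\nv x^2=\nv\Delta^2+|\zeta|^2,\qquad\nv\ell^2=\nv{\ell''}^2+|\ell'|^2 .
\]
Let $v\ge\sigma$ be positive, and let $\nv x,\nv\ell\le1$. By Lemma~\ref{lem:anchor}, $\nF{B_0^\T\Xi}\lp1$, and so $|e^\circ|\lp1$. Since $U_i=W_i\Delta+Z_iB_0^\T\Xi$, Lemma~\ref{lem:spread} and \eqref{eq:e} show that
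\begin{equation}\label{eq:allspread}
U(x),\ e(x)\text{ and }\ell\text{ all satisfy \eqref{eq:spread}.}
\end{equation}

From now on, $\tau=\lambda_0^{1/14}$. The next lemma is the main estimate on the bilinear term.

\begin{lemma}\label{lem:cubic}
W.h.p.\ the following holds for each $v=\max\{\lambda_t,1/n\}$ with $\lambda_t\ge\sigma$. For all $\ell,x_1,x_2$ and every $I_0$ with $\#I_0\le2vN$, there is a set $I\supseteq I_0$ with $\#I\le5vN$ such that
\[
\Big|\frac1N\sum_{i\notin I}\ell_i^\T U_i(x_1)\,e_i(x_2)\Big|\lp\frac{\sqrt\tau}v\,\nv\ell\nv{x_1}\nv{x_2}.
\]
\end{lemma}

\begin{proof}
There are at most $L$ values of $v$, so we may fix one and take a union bound. Assume that the three norms equal $1$, and write $x_k=(\Delta_k,\zeta_k)$. Put $\eta=\tau^{13}$, so that $v\le\tau\eta$ and $1/h\le\tau\eta$. Call a vector \emph{weak} if it is spanned by left, or by right, singular vectors of $J$ with singular value at most $\eta$.

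\emph{Step 1: reduction to weak vectors.} The map $\Delta\mapsto(W_i'\Delta f_i)_i$ is independent of $J$, and has $rN$ independent Gaussian rows with covariance at most $4I/n$. Apply (G1) with $t=\sqrt N$ to its product with $(J^*J+v^2I)^{-1/4}$. With Lemma~\ref{lem:sv} and \eqref{eq:e}, this gives
\[
|e(x_2)|\lp1+(hv)^{-1/2}\le2\sqrt{\tau\eta/v}.
\]
Let $m$ and $\Delta$ be the weak components of $\ell''$ and $\Delta_1$. The remaining parts of $\ell$ and $\Delta_1$, including $\ell'$, have Euclidean norm at most $\eta^{-1/2}$.

By Lemma~\ref{lem:spread} and \eqref{eq:allspread}, we can add at most $3vN$ indices to $I_0$ so that, outside the resulting set $I$, all entries of $U(x_1)$, $m$ and $W''\Delta$ have norm at most $\Upsilon:=L^Cv^{-1/2}$. Replace $\ell_i$ by $Q_i''m_i$, and then $\Delta_1$ by $\Delta$. By Cauchy--Schwarz, this changes the sum by at most $C\Upsilon\eta^{-1/2}|e(x_2)|\lp\sqrt\tau/v$. It remains to bound $\ip{b(m,\Delta)}{e(x_2)}$, where
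\[
b_i(m,\Delta)=(W_i''\Delta)^\T m_i\,\mathbf 1\{i\notin I\}.
\]

\emph{Step 2: $b$ is small.} For any $I$ and any weak $m,\Delta$, we claim that
\begin{equation}\label{eq:b}
\begin{aligned}
|b(m,\Delta)|&\lp\sqrt\tau\,\Upsilon\nF\Delta&&\text{if }|m|\le\Upsilon\text{ and }\max_{i\notin I}\nn{m_i}\le\Upsilon,\\
|b(m,\Delta)|&\lp\sqrt\tau\,\Upsilon|m|&&\text{if }\nF\Delta\le\Upsilon\text{ and }\max_{i\notin I}\nF{W_i''\Delta}\le\Upsilon .
\end{aligned}
\end{equation}
For the first bound, let $\nF\Delta=1$, so that $\lVert\Delta\rVert_{(\eta)}\le2\sqrt\eta$. Apply Lemma~\ref{lem:spread} at scale $\eta$. The entries of $W''\Delta$ have norm $\lp1$ outside a set $I'$ with $|(W''\Delta)_{I'}|\lp\sqrt\eta$. By Lemma~\ref{lem:null},
\[
|b|^2\le\max_{i\notin I'}\nn{b_i}\cdot\frac1N\sum_i\nn{b_i}+\Upsilon^2|(W''\Delta)_{I'}|^2\lp\Upsilon^2(\tau+\eta).
\]
The second bound follows by exchanging the roles of $m$ and $W''\Delta$. In particular, for the vectors of Step 1, $|\ip b{e^\circ(x_2)}|\lp\sqrt\tau/v$.

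\emph{Step 3: the remaining term is Gaussian.} Condition on a value of $W''$ for which Lemmas~\ref{lem:null}--\ref{lem:spread} hold, the last with $W''$ in place of $W$. Fix $I$. By \eqref{eq:e}, the remaining term is, up to sign,
\[
\mathcal X(m,\Delta,\Delta_2)=\frac1N\sum_ib_i(m,\Delta)^\T G_i^{-1}W_i'\Delta_2f_i .
\]
Index it by all triples with $(v)$-norms at most $1$ in which $m$ and $\Delta$ are weak and satisfy both conditions in \eqref{eq:b}. This index set does not depend on $W'$, so $\mathcal X$ is a centered Gaussian process.

The process is bilinear in $(b,\Delta_2)$, with standard deviation at most
\[
Cn^{-1/2}|b|\nF{\Delta_2}\lp\frac{\sqrt\tau}{v\sqrt{nv}} .
\]
Differences of weak vectors are weak. Changing one argument at a time, \eqref{eq:b} shows that the canonical metric of $\mathcal X$ is $\lp\sqrt\tau/(v\sqrt n)$ times the Euclidean distance between triples. The three unit balls have Gaussian width $\lp\sqrt n$. So the Sudakov--Fernique inequality gives $\E\sup|\mathcal X|\lp\sqrt\tau/v$.

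By Gaussian concentration, $\sup|\mathcal X|\lp\sqrt\tau/v$ except with probability $e^{-2Lnv}$. There are at most $(N+1)^{5vN}\le e^{nv}$ sets $I$, and $nv\ge1$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We work on the events above, and the rest of the argument is deterministic. Set $K=\tau^{-1/8}$, and note that $\epsilon=\tau^{7/2}$. Consider a round with $\lambda=\lambda_t\ge\sigma$, and put $v=\max\{\lambda,1/n\}$. Let $x$ and $z$ be the coordinates of the iterate before and after this round. We prove that
\begin{equation}\label{eq:ind}
\nv x\le K\lambda\quad\Longrightarrow\quad\nv z\le K\lambda/2 .
\end{equation}
The hypothesis holds at $t=0$ by Lemma~\ref{lem:pilot}. The norms do not increase from one round to the next, so \eqref{eq:ind} then applies to every round.

\emph{Step 1: the resets.} Let $\tilde U_i=(\hat U_i-X_iB_*)\Gamma$ and $\tilde e_i=\Gamma^{-1}(\hat\psi_i-\psi_i^*)$. By Lemma~\ref{lem:pilot}, the pilot values are within $\epsilon/2$ of their targets. So a value is reset only if it is more than $\epsilon/2$ from its target, and the reset moves it closer. Therefore
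\[
\nF{\tilde U_i}\lp\epsilon,\qquad\nn{\tilde e_i}\lp\min\{\epsilon,\nn{e_i(x)}\}\qquad\text{for all }i.
\]
By \eqref{eq:allspread}, outside a set $I_0$ of at most $2vN$ systems, both $U_i(x)$ and $e_i(x)$ have norm $\lp K\sqrt v\le K\epsilon^2$. These systems are not reset, so $\tilde U_i=U_i(x)$ and $\tilde e_i=e_i(x)$ for $i\notin I_0$.

\emph{Step 2: the perturbation.} Expanding the residual in \eqref{eq:step} gives exactly $\mathcal Jz+Ez-q$, where
\[
(Ez)_i=U_i(z)\tilde e_i+\tilde U_ie_i(z),\qquad q_i=\tilde U_i\tilde e_i+\xi_i .
\]
Pair each of the three products with a sequence $\ell$, and split the sum using the set $I$ of Lemma~\ref{lem:cubic}. That lemma bounds the part outside $I$. Inside $I$, one factor is entrywise $\lp\epsilon$, and Cauchy--Schwarz with \eqref{eq:allspread} bounds the other two. We have $K\sqrt\tau+\epsilon\le2K^{-3}$. Using Lemma~\ref{lem:anchor} and \eqref{eq:basic} for the noise, we obtain for all $\ell$ and $z$
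\begin{equation}\label{eq:pert}
|\ip\ell{Ez}|\lp K^{-3}\nv\ell\nv z,\qquad|\ip\ell q|\lp\big(K^{-3}\nv x+\sigma\big)\nv\ell\lp\lambda\nv\ell .
\end{equation}

\emph{Step 3: the optimality conditions.} Write $z=(\Delta,\zeta)$. The penalty is
\[
\nF B^2=\nF{B_*}^2+2\ip g\Delta+\ip\Delta{P\Delta},
\]
where $\ip\Delta{P\Delta}=\nF{\Xi\Gamma^{-1}}^2$ and $\ip g\Delta=\ip{\Gamma^{-1}}{B_0^\T\Xi\Gamma^{-1}}$. Thus $P\succeq I$ and $\nn P\lp1$, and Lemma~\ref{lem:anchor} gives $|\ip g\Delta|\lp\nv\Delta$.

Set $\ell=(\mathcal Jz+Ez-q)/\lambda$. Every minimizer satisfies
\begin{equation}\label{eq:kkt}
\lambda(P\Delta,0)+(\mathcal J+E)^*\ell=-\lambda(g,0),\qquad(\mathcal J+E)z-\lambda\ell=q .
\end{equation}
If we omit $E$, this system splits into two blocks, acting on $(\zeta,\ell')$ and on $(\Delta,\ell'')$:
\[
\begin{pmatrix}0&I\\I&-\lambda I\end{pmatrix}\qquad\text{and}\qquad H=\begin{pmatrix}\lambda P&J^*\\J&-\lambda I\end{pmatrix}.
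\]
The first has inverse of norm at most $2$. Pairing $H(\Delta,\ell'')$ with $(\Delta,-\ell'')$ shows that $\nn{H^{-1}}\le1/\lambda$.

Let $H_0$ be $H$ with $P$ replaced by $I$. Put $R=H-H_0$, so that $\nn R\lp\lambda$, and put
\[
S=(H_0^2)^{1/2}=\operatorname{diag}\big((J^*J+\lambda^2I)^{1/2},\,(JJ^*+\lambda^2I)^{1/2}\big).
\]
We have $\nn{S^{1/2}H_0^{-1}S^{1/2}}=1$ and $\nn{S^{1/2}H_0^{-1}}\le\lambda^{-1/2}$. The identity
\[
H^{-1}=H_0^{-1}-H_0^{-1}(R-RH^{-1}R)H_0^{-1}
\]
then gives $\nn{S^{1/2}H^{-1}S^{1/2}}\lp1$. Since $s_1\gp1/n$, the $(\lambda)$-norms and the $(v)$-norms agree up to a factor $\lp1$. So the system without $E$ has an inverse of norm $\lp1$, as a map from the dual of the $(v)$-norm to the $(v)$-norm.

By \eqref{eq:pert} and a Neumann series, the same is true of the full system \eqref{eq:kkt}. Its right side has dual norm $\lp\lambda$. Hence the minimizer is unique, and $\nv z\lp\lambda$. The hidden factor does not depend on $C_*$, so it is at most $K/2$ when $C_*$ is large. This proves \eqref{eq:ind}.

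Finally, $\Bh^\T B=I_r$ implies $s_{\min}(B)\ge1$, and $B_\perp^\T B=\Delta\Gamma^{-1}$. Therefore
\[
\nn{\sin\Theta(\hat\cB_t,\cB_0)}\le\nn{\Gamma^{-1}}\nF\Delta\le\frac{K^2\lambda}{\sqrt v}\le M\min\{\sqrt\lambda,\ \lambda\sqrt n\}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:count}
Here $N$ is the original number of systems. Almost surely each $X_iB_0$ is injective, so $\cB_0$ and the data determine every $\beta_i$. Also, almost surely any $r$ of the $\beta_i$ are linearly independent.

(a) Condition on the designs and on any randomness of the estimator. The parameter matrix has a density on the manifold of $d\times N$ matrices of rank $r$. This manifold has dimension $r(d-r)+Nr>NT$. The map to the data is analytic, so its differential has locally constant rank outside a closed null set. In local coordinates it is therefore a projection that forgets at least one coordinate. The set on which the estimator is correct meets each fiber at most once, so it is null by Fubini's theorem.

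(b) Fix the parameters. Consider a different matrix of rank at most $r$ that agrees with them in exactly $s$ specified columns. If $s\ge r$, its column space is $\cB_0$, and it cannot fit the data. If $s<r$, such matrices form a semialgebraic set of dimension at most $(r-s)(d-r)+(N-s)r$. For each of them, fitting the data imposes $(N-s)T$ independent linear conditions on the designs. Since $T\le d$,
\[
(N-s)(T-r)>r(d-r)-s(T-r)\ge(r-s)(d-r).
\]
So the designs for which some such matrix fits the data form a set of positive codimension, which is null. \qed

\end{document}
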